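# The Deficiency of Empirical Estimators of Spectral Risk Measures and a Critical Level of Risk Aversion

Claude

*Autonomous unpublished manuscript*

A spectral risk measure (SRM) is usually estimated by an $L$-statistic. We ask how many observations any other estimator can save over it, uniformly in a model, for i.i.d. data and squared error. We allow every spectrum that is $C^1$ near 0 and 1, and every location-scale model with a compact set of shapes and positive asymptotic variance. A spectrum that is not $C^1$ also requires a local condition on the quantile densities. The saving is bounded if the model contains an arc of the gradient flow of the SRM, and otherwise it tends to infinity. For smooth spectra and log-concave losses we find its exact limit, an infimum of one-dimensional Dirichlet eigenvalues along that flow. This limit has a phase transition in the risk aversion. For the power spectrum of index $\gamma\ge2$ it is positive if and only if $\gamma>3$. For the exponential spectrum it is zero for $\beta\le2.82$, positive for $\beta\ge3.6$, and of order $\beta$ for large $\beta$. Over large Hölder classes, the saving is unbounded exactly when the density is more than two derivatives smoother than the spectrum.

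## 1. Introduction

Capital and margin requirements are computed from estimates of risk measures, so the precision of these estimates matters. The SRMs of Acerbi [2002] are coherent risk measures that weight the quantiles of a loss according to the user's risk aversion.

**Definition 1** A risk spectrum is a nondecreasing probability density $\phi$ on $[0,1]$. The SRM of a loss with distribution function (df) $F$ and quantile function $Q$ is
$$M_\phi(F)=\int_0^1\phi(u)Q(u)\,du .$$

Three standard choices are the exponential spectrum (Cotter and Dowd [2006]), the power spectrum (Dowd et al. [2008]) and the proportional odds spectrum (Tsukahara [2009]):
$$\phi(u)=\frac{\beta e^{-\beta(1-u)}}{1-e^{-\beta}},\qquad \phi(u)=\gamma u^{\gamma-1},\qquad \phi(u)=\frac{\theta}{\{1-(1-\theta)u\}^2}. \tag{1}$$
Here $\beta>0$, $\gamma\ge1$ and $0<\theta\le1$. If $\hat F_n$ is the empirical df of an i.i.d. sample $X_1,\dots,X_n$, the empirical estimator is $\widehat M_\phi=M_\phi(\hat F_n)$.

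Biswas and Sen [2019] replace $\hat F_n$ by a transformed kernel df. They report a smaller mean squared error (MSE) in all four of their simulation models. For normal data and $n=30,100,250$, their Table 1 gives $n(1-\text{MSE ratio})\approx11.5,\ 14.5,\ 14.5$ at $\beta=1$, and $1.9,\ 2.4,\ 2.3$ at $\beta=5$. The improvement thus looks like a fixed number of observations, that is, a deficiency in the sense of Hodges and Lehmann [1970]. We ask whether such an improvement can hold over a whole nonparametric model, and how large it can be.

**Definition 2** Let $\sigma^2(F)/n$ be the asymptotic variance of $\widehat M_\phi$. The gain of an estimator $\delta$ at $F$, and the deficiency of $\widehat M_\phi$ in a model $\mathcal F$, are
$$G_n(\delta,F)=\frac{n^2}{\sigma^2(F)}\big\{\mathrm{MSE}_F(\widehat M_\phi)-\mathrm{MSE}_F(\delta)\big\},\qquad D_n(\mathcal F)=\sup_\delta\inf_{F\in\mathcal F}G_n(\delta,F).$$

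The supremum is over all measurable estimators, so it covers every kernel and every data-driven bandwidth. A gain of $d$ corresponds to an MSE ratio of about $1-d/n$.

Reiss [1981] and Falk [1984] showed that the empirical df and the sample quantile have unbounded deficiency relative to kernel estimators. Golubev and Levit [1996] found second order minimax risks for the df. Chen [2008] concluded that ordinary kernel smoothing does not help for expected shortfall (ES). Kozek and Jersky [2013] linked variance reduction by smoothing to jumps of the influence function or its derivative. Bartl and Eckstein [2024] improved on the empirical ES under a different criterion, namely deviation probabilities under heavy tails.

The closest precedents for our results are parametric. Levit [1980] and Bickel [1981] expressed second order minimax risks through a Dirichlet eigenvalue, and Ghosh and Sinha [1981] characterized second order admissibility for one parameter. Our problem has a scalar target and an infinite-dimensional nuisance parameter, and the model need not be a manifold. We know of no earlier result that gives the limit of $D_n$ for an SRM in such a model, or decides for general models when $D_n$ is bounded.

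We show that the problem splits into one-dimensional problems along curves whose score is the influence function. In section 2 we define these curves, a constant $\Lambda$ and an estimator. In section 3 we relate $D_n$ to $\Lambda$. Section 4 treats log-concave losses and section 5 treats smooth densities. Section 6 concludes, and the proofs are in the Appendix.

## 2. Proposed Estimator

For any bounded weight $\eta$ put $M_\eta(F)=\int_0^1\eta Q\,du$ and
$$\psi_{\eta,F}(x)=-\int\eta(F(z))\{1(x\le z)-F(z)\}\,dz .$$
The influence function of the SRM is $\psi_F=\psi_{\phi,F}$. It has mean zero and derivative $\phi\circ F$, so it is convex, and $\sigma^2(F)=E_F\psi_F^2$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(F)$, and $q=Q'$ where this exists.

Let $P_j$ be the shifted Legendre polynomials, and let $L_j=M_{P_j}$ be the $L$-moments of Hosking [1990]. Then $L_0$ is the mean and $S=L_1=\int F(1-F)\,dx$ is a scale. The ratios $y_j=L_j/S$, $j\ge2$, determine $F$ up to location and scale. We call $F$ standardized if $L_0=0$ and $S=1$. Distributions carry the metric $W_2$, the $L^2$ distance between quantile functions.

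*Assumption 1:* $\phi(u)=\phi_1(u)+\mu[0,u]$, where $\phi_1\in C^1[0,1]$ and $\mu$ is a finite positive measure with compact support in $(u_1,u_2)$, for some $0<u_1<u_2<1$.

*Assumption 2:* $\mathcal F$ consists of all location-scale transforms of a nonempty $W_2$-compact set $\mathcal K$ of standardized distributions, and $\sigma>0$ on $\mathcal K$. If $\mu\ne0$, the quantile functions in $\mathcal K$ have uniformly bounded and uniformly equicontinuous derivatives on $(u_1,u_2)$.

Assumption 1 holds for every spectrum that is $C^1$ near both endpoints, including that of ES. By Lemma B.1 the bias of $\widehat M_\phi$ is $b(F)/n+o(1/n)$, where
$$b(F)=-\frac12\int\phi_1'(F)F(1-F)\,dx-\frac12\int u(1-u)q(u)\,\mu(du).$$

**Definition 3** An efficient path is a $W_2$-continuous curve $(F_t)_{0\le t\le T}$, with $T>0$, such that
$$dF_t(x)=\exp\Big(\int_0^t\psi_{F_\tau}(x)\,d\tau\Big)\,dF_0(x).$$

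This is the gradient flow of $M_\phi$ in the Fisher metric. Such curves are the universal least favorable submodels of van der Laan and Gruber [2016]. We write $\psi_t=\psi_{F_t}$, and a dot denotes $d/dt$. Define
$$\Lambda(\mathcal F)=\inf\ \frac{\int_0^T\{2\dot w(t)-b(F_t)w(t)\}^2\,dt}{\int_0^T\sigma^2(F_t)\,w(t)^2\,dt}. \tag{2}$$
The infimum is over all efficient paths in $\mathcal F$ and all nonzero $w\in H_0^1(0,T)$. If $\mathcal F$ contains no efficient path, then $\Lambda(\mathcal F)=\infty$.

For $g\in C_c^\infty(\mathbb R^{m-1})$ we propose the location-scale equivariant estimator
$$\widehat M_\phi^{\,g}=\widehat M_\phi+\frac1n\,S(\hat F_n)\,g\big(y_2(\hat F_n),\dots,y_m(\hat F_n)\big). \tag{3}$$
The correction is taken to be zero when $S(\hat F_n)=0$.

## 3. Deficiency

### 3.1. *Arbitrary Models*

THEOREM 3.1 *Let Assumptions 1 and 2 hold.*

*(i) For every $\lambda<\Lambda(\mathcal F)$ there are $m$ and $g$ such that, for all large $n$,*
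$$G_n(\widehat M_\phi^{\,g},F)\ge\lambda\quad\text{for every }F\in\mathcal F .$$

*(ii) $\limsup_n D_n(\mathcal F)\le\Lambda(\mathcal F)+C$, where $C<\infty$ depends on $\phi$ and $\mathcal K$.*

**Proof:** See Appendix C.

Since $\Lambda$ is finite exactly when an efficient path exists, we obtain a dichotomy.

COROLLARY 3.2 *Under Assumptions 1 and 2, $D_n(\mathcal F)$ is bounded if $\mathcal F$ contains an efficient path. Otherwise $D_n(\mathcal F)\to\infty$.*

### 3.2. *The Exact Limit*

The constant $C$ above comes from the variance of the quadratic term of $\widehat M_\phi$. We now remove it for models that leave room around their efficient paths.

*Assumption 3:* $\phi\in C^1[0,1]\cap C^\infty(0,1]$, and $u^k\phi^{(k)}(u)$ is bounded for each $k$.

This gives Assumption 1 with $\mu=0$. It holds for the three spectra in (1), with $\gamma\ge2$ in the power case.

Call an efficient path *interior* to $\mathcal F$ if it meets two conditions. First, $F_T$ has a continuous positive density $f_T$ on a compact interval. Second, for each $m$ and all sufficiently small $\alpha\in\mathbb R^m$, the efficient path of duration $T$ that ends at the density proportional to $f_T(x)\exp(\sum_{j=1}^m\alpha_jx^j)$ lies in $\mathcal F$. These paths exist by Lemma B.4. Let $\Lambda^\circ(\mathcal F)$ be the infimum in (2) over interior paths.

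THEOREM 3.3 *Under Assumptions 2 and 3,*
$$\Lambda(\mathcal F)\le\liminf_nD_n(\mathcal F)\le\limsup_nD_n(\mathcal F)\le\Lambda^\circ(\mathcal F).$$

**Proof:** See Appendix C.

## 4. Log-concave Losses

Let $\mathcal L$ be the class of all distributions on $\mathbb R$ with a log-concave density.

THEOREM 4.1 *Under Assumption 3,*
$$\lim_{n\to\infty}D_n(\mathcal L)=\Lambda(\mathcal L)<\infty .$$

**Proof:** See Appendix C.

THEOREM 4.2 *Let Assumption 3 hold. Suppose that on $(0,1]$ the spectrum is positive and $u\phi'(u)/\phi(u)$ is nondecreasing.*

*(i) If $\phi(1)\le3$, then $D_n(\mathcal L)\to0$.*

*(ii) If $\int_0^1u\phi(u)\,du>3/4$, then $\lim_nD_n(\mathcal L)>0$. For all large $n$, an estimator of the form (3) then has strictly smaller MSE than $\widehat M_\phi$ at every log-concave distribution.*

**Proof:** See Appendix C.

All three families in (1) satisfy the positivity and monotonicity conditions.

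### 4.1. *Power Risk Aversion*

Here $\phi(1)=\gamma$ and $\int u\phi=\gamma/(\gamma+1)$, so the two conditions of Theorem 4.2 are complementary.

COROLLARY 4.3 *For the power spectrum with $\gamma\ge2$, $\lim_nD_n(\mathcal L)>0$ if and only if $\gamma>3$.*

For integer $\gamma$ the SRM is the expected maximum of $\gamma$ independent losses. So observations can be saved asymptotically, uniformly over $\mathcal L$, for the expected worst of four losses but not for the expected worst of three.

### 4.2. *Exponential Risk Aversion*

Here $\phi(1)=\beta/(1-e^{-\beta})$ and $\int u\phi=1/(1-e^{-\beta})-1/\beta$, and both increase with $\beta$. The limit is therefore zero for $\beta\le2.82$ and positive for $\beta\ge3.6$.

This covers every value of $\beta$ used by Biswas and Sen [2019]. At $\beta=1$, where their simulated gain is largest, no estimator keeps a positive asymptotic gain over $\mathcal L$. At their values $\beta\ge5$ some estimator does.

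For large $\beta$ an explicit estimator attains the right order. Fix a smooth function $\chi$ with $0\le\chi\le1$, supported in $[4,8]$ and equal to 1 on $[5,7]$. With $X_{n1}\le\dots\le X_{nn}$ the order statistics, put
$$k(u)=\tfrac12\phi'(u)\,u(1-u)\,\chi(\beta(1-u)),\qquad \delta_n=\widehat M_\phi+\frac1{3n}\sum_{i=1}^{n-1}k(i/n)(X_{n,i+1}-X_{ni}).$$

THEOREM 4.4 *There are absolute constants $c,C>0$ such that, for the exponential spectrum with $\beta\ge16$,*
$$c\beta\le\liminf_n\inf_{F\in\mathcal L}G_n(\delta_n,F)\le\lim_nD_n(\mathcal L)\le C\beta .$$

**Proof:** See Appendix C.

### 4.3. *Proportional Odds Distortion*

Here $\phi(1)=1/\theta$, and for $\theta<1$,
$$\int_0^1u\phi(u)\,du=1+\frac{\theta}{1-\theta}+\frac{\theta\log\theta}{(1-\theta)^2},$$
which decreases in $\theta$. The limit is zero for $\theta\ge1/3$ and positive for $\theta\le0.19$.

## 5. Smooth Densities

Kernel methods are motivated by smoothness of the density, and Corollary 3.2 tells us how much is needed. Let $C^s$ be the Hölder space on $(u_1,u_2)$ (see Appendix A). Let $\mathcal F_{s,L}$ be the location-scale model generated by the standardized distributions such that $E|X|^{5/2}\le L$, $Q$ is continuously differentiable on $(u_1,u_2)$, and $\|\log q\|_{C^s}\le L$.

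THEOREM 5.1 *Let Assumption 1 hold, with $\phi$ not identically zero on $(u_1,u_2)$, and let $s>0$.*

*(i) If $s\le2$ or $\phi\in C^{s-2}$, then $D_n(\mathcal F_{s,L})$ is bounded for every sufficiently large $L$.*

*(ii) If $s>2$ and $\phi\notin C^{s-2}$, then $D_n(\mathcal F_{s,L})\to\infty$ whenever the model is nonempty.*

**Proof:** See Appendix C.

For $\phi$ proportional to $(u-p)_+^r$ with $p\in(u_1,u_2)$, the threshold is $s=r+2$. The case $r=0$ is ES. For the exponential and proportional odds spectra, part (i) applies for every $s$.

## 6. Conclusion

Under Assumptions 1 and 2, the uniform gain over the empirical SRM estimator is unbounded exactly when the model contains no efficient path. For smooth spectra and log-concave losses its limit is (2), and corrections built from finitely many $L$-moments come arbitrarily close to it. For the standard spectra this limit vanishes at low risk aversion and is positive at high risk aversion.

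The critical level is exact for the power spectrum. We have not decided whether the limit is positive for $2.82<\beta<3.6$ or for $0.19<\theta<1/3$. The function $g$ in Theorem 3.1 comes from a duality argument and is not explicit. Dependent data and unbounded spectra are not covered.

## Appendix A: Some Definitions and Known Facts

For $s>0$, $C^s$ consists of the functions with $k=\lceil s\rceil-1$ bounded derivatives, the last of which is Hölder of order $s-k\in(0,1]$. The space $C^0$ consists of the bounded functions. This convention is used only in Theorem 5.1 and its proof. Constants $c,C$ may change from line to line.

**(A1)** (Fan [1953]) Let $\Pi(\nu,g)$ be convex and continuous in $\nu$ on a compact convex set, and concave in $g$ on a convex set. Then $\min_\nu\sup_g\Pi=\sup_g\min_\nu\Pi$.

**(A2)** (see Cule and Samworth [2010]) The standardized log-concave densities have a common bound $Ce^{-c|x|}$. A nondegenerate weak limit of log-concave distributions is log-concave, and the moments converge. Hence $\mathcal L$ satisfies Assumption 2 when $\mu=0$.

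**(A3)** (Bobkov [1996]) If $F\in\mathcal L$, then $1/q=f\circ Q$ is positive and concave on $(0,1)$. In particular $(1-u)q(u)$ is nonincreasing.

## Appendix B: Expansions and Efficient Paths

In Lemmas B.1–B.3, Assumptions 1 and 2 hold, and $\eta$ is either $\phi$ or an element of $C^1[0,1]$.

LEMMA B.1 *Write $M_\eta(\hat F_n)-M_\eta(F)=n^{-1}\sum_i\psi_{\eta,F}(X_i)-R_\eta$. Then $n^2ER_\eta^2\le C$ on $\mathcal K$. Also $b_n(F):=-nER_\phi\to b(F)$ uniformly on $\mathcal K$.*

**Proof.** Put $\Delta=\hat F_n-F$ and $H(u)=\int_0^u\eta$. Then
$$R_\eta=\int r\,dx,\qquad r=H(\hat F_n)-H(F)-\eta(F)\Delta .$$
The function $\Delta$ is the average of $n$ i.i.d. centered elements $\xi_i=1(X_i\le\cdot)-F$ of $L^2(dx)$, and $E\|\xi_1\|_2^4\le2\operatorname{Var}X$. Hence $E\|\Delta\|_2^4\le6\operatorname{Var}X/n^2$. Pointwise,
$$E\Delta^2=F(1-F)/n,\qquad E\Delta^4\le3F(1-F)/n^2 .$$

If $\eta\in C^1$, then $|r|\le C\Delta^2$. Also $|r-\eta'(F)\Delta^2/2|\le\varepsilon\Delta^2+C_\varepsilon\Delta^4$ for each $\varepsilon>0$. Since $\int F(1-F)\,dx=1$, this gives the moment bound and the first term of $b$.

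Now take $\eta=1(u\ge p)$ with $p\in\operatorname{supp}\mu$. Then $0\le r\le|\Delta|\,1(|F-p|\le|\Delta|)$. Where $F\notin(u_1,u_2)$, we get $r\le C\Delta^4\le C\Delta^2$. This region contributes $O(1/n)$ to $R_\eta$ in $L^2$, and $O(n^{-2})$ to its mean. The other region contributes at most $2\|q\|_\infty\|\Delta\|_\infty^2$, which is $O(1/n)$ in $L^2$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

For the mean of this second contribution, substitute $u=p+z/\sqrt n$. Then $n$ times the mean equals
$$\int\{E(Z_{n,u}+z)_+-z_+\}\,q(u)\,dz,\qquad Z_{n,u}=\frac{\mathrm{Bin}(n,u)-nu}{\sqrt n}.$$
By Hoeffding's inequality the braces are at most $\int_{|z|}^\infty e^{-2v^2}dv$. The central limit theorem and equicontinuity give the limit $p(1-p)q(p)/2$, uniformly on $\mathcal K$. The bounds are uniform in $p$, so we may integrate over $\mu(dp)$. ∎

LEMMA B.2 *On $\mathcal F$, the number $b(F)$, the element $\psi_{\eta,F}\circ Q$ of $L^2(0,1)$ and the function $\psi_F$ (for uniform convergence) depend continuously on $F$. Put $V(u)=-\int_0^u\psi_F(Q(v))\,dv$. Then $V\ge0$, $V(0)=V(1)=0$, and*
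$$\langle\psi_{\eta,F},\psi_F\rangle=\int\eta(F)V(F)\,dx=\int_{(0,1)}\eta V\,dQ. \tag{B1}$$

**Proof.** For $\eta\in C^1$ we have $\psi_{\eta,F}(Q(u))=\eta(u)Q(u)-\int_0^uQ\eta'+\text{const}$, and
$$\|\psi_{\eta,F}-\psi_{\eta,G}\|_\infty\le C\int|F-G|\,dx. \tag{B2}$$
For a step at $p$, $\psi_{\eta,F}(x)=(x-Q(p))_+-E(X-Q(p))_+$. When $\mu\ne0$, convergence in $\mathcal F$ implies uniform convergence of $Q$ and $q$ on $(u_1,u_2)$, by the Arzelà–Ascoli theorem. The first term of $b$ is continuous by dominated convergence and Chebyshev's tail bound. These facts give the continuity statements.

The function $\psi_F\circ Q$ is nondecreasing and centered, which gives the properties of $V$. Finally $V(F(x))=-\int_{(-\infty,x]}\psi_F\,dF$, and (B1) follows by Fubini's theorem. ∎

LEMMA B.3 *A continuous curve in $\mathcal F$ such that $\frac d{dt}L_j(F_t)=\langle\psi_{P_j,F_t},\psi_t\rangle$ for all $j\ge0$ is an efficient path.*

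**Proof.** The measures $V_t\,dQ_t$ have bounded mass, by (B1) with $\eta=1$. Polynomials are dense in $C[0,1]$, so $Q_t-Q_0=\int_0^tV_\tau\,dQ_\tau\,d\tau$ as measures on $(0,1)$.

We use a commutator argument in the manner of DiPerna and Lions [1989]. Take $h\in C_c^\infty(\mathbb R)$ and $\zeta\in C_c^\infty(0,1)$, and let $Q_t^\varepsilon$ be a mollification of $Q_t$. The function $V_t(u)$ is jointly continuous, and $dQ_t$ has bounded mass near $\operatorname{supp}\zeta$. Hence
$$\partial_tQ_t^\varepsilon=V_t\,\partial_uQ_t^\varepsilon+o(1)\quad\text{in }L^1(\operatorname{supp}\zeta),$$
uniformly in $t$. Therefore
$$\frac d{dt}\int\zeta\,h(Q_t^\varepsilon)\,du=\int\zeta V_t\,d(h\circ Q_t^\varepsilon)+o(1).$$
The measures $d(h\circ Q_t^\varepsilon)$ are locally bounded and converge weakly to $d(h\circ Q_t)$, which is the image of $h'(x)\,dx$ under $F_t$. Letting $\varepsilon\to0$ and then $\zeta\uparrow1$ gives
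$$\int h\,d(F_t-F_0)=\int_0^t\!\!\int V_\tau(F_\tau)h'\,dx\,d\tau=\int_0^t\!\!\int h\psi_\tau\,dF_\tau\,d\tau .$$
On each compact set this is a linear equation for the measure $F_t$ with a bounded coefficient. By Gronwall's lemma its only solution is the one in Definition 3. ∎

LEMMA B.4 *Let Assumption 3 hold and let $I$ be a compact interval. For $\ell\in C(I)$, let $\Psi(\ell)$ be the influence function of the density $e^\ell/\int_Ie^\ell$. The equation $\dot\ell=\Psi(\ell)$ defines a smooth flow $(\Phi_t)_{t\in\mathbb R}$ on $C(I)$ that commutes with adding constants. Its orbits are efficient paths, and $\Phi_t$ preserves concavity for $t\le0$.*

**Proof.** We may take $I=[0,1]$ and extend $\phi$ smoothly beyond 1. The map $\ell\mapsto\log(F(x)/x)$ is smooth from $C(I)$ to $C(I)$. By Assumption 3, every $v$-derivative of $\phi(xe^v)$ is bounded for $x\in I$ and bounded $v$. Hence $\ell\mapsto\phi\circ F$ is smooth for the supremum norm, and so is $\Psi$.

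The field $\Psi$ is bounded by $\phi(1)$ and is Lipschitz on bounded sets, so the flow exists for all times. It is unchanged when a constant is added to $\ell$. Since $\Psi$ is centered, $\int e^\ell$ is conserved, and the orbits are efficient paths. Finally $\Psi(\ell)$ is convex, and the backward flow subtracts it. ∎

The next lemma inverts the formula of Chernoff et al. [1967] for the efficient $L$-estimator of location.

LEMMA B.5 *For every bounded spectrum there is an $F_*\in\mathcal L$ whose translates $F_*(\cdot-t)$ form an efficient path. The function $V_*=1/q_*$ satisfies $V_*V_*''=-\phi$ on $(0,1)$.*

**Proof.** Minimize $\int(V'^2/2-\phi\log V)$ over nonnegative $V\in H_0^1(0,1)$. The functional is coercive, weakly lower semicontinuous, and finite at $u(1-u)$. Passing to the least concave majorant increases neither term. So there is a nonzero concave minimizer $V_*$. It is positive on $(0,1)$ and satisfies the stated Euler–Lagrange equation.

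Put $Q_*(u)=\int_{1/2}^udv/V_*(v)$. Then $f_*=V_*\circ F_*$ and $(\log f_*)''=-\phi\circ F_*$. This second derivative is bounded, while $f_*$ tends to zero at both ends of its support. Hence the support is $\mathbb R$. The location score $-f_*'/f_*$ is centered and has derivative $\phi\circ F_*$, so it equals $\psi_{F_*}$. ∎

## Appendix C: Proofs

**Proof of Theorem 3.1(i).** On $\mathcal K$ define the continuous functions
$$c_j=\langle\psi_{P_j,F},\psi_F\rangle,\qquad v_j=c_j-y_jc_1,\qquad a=b+c_1 .$$
For a smooth function $g$ of finitely many of the $y_j$, put $\mathcal Dg=\sum_{j\ge2}v_j\,\partial_jg$.

*Step 1: the gain of (3).* The function $J(L_1,\dots,L_m)=L_1\,g(L_2/L_1,\dots,L_m/L_1)$ is Lipschitz, and smooth where $L_1>0$. For $F\in\mathcal K$, let $J$ and $\hat J$ be its values at $F$ and $\hat F_n$. Let $Z_n$ be the vector with entries $\sqrt n\{L_j(\hat F_n)-L_j(F)\}$.

Compactness of $\mathcal K$ makes $X^2$ uniformly integrable. Each $\psi_{P_j,F}$ therefore splits into a bounded centered part and a part of uniformly small variance. With Lemma B.1, this shows that $|Z_n|^2$ is uniformly integrable over $n$ and $F$. Consequently
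$$|\sqrt n(\hat J-J)-\nabla J\cdot Z_n|\le C\min\big(|Z_n|,\,|Z_n|^2/\sqrt n\big)\to0$$
in $L^2$, uniformly on $\mathcal K$. Now
$$\sigma^2G_n=-2b_nJ-2nE\{(\widehat M_\phi-M_\phi)(\hat J-J)\}-E\hat J^2,$$
and $\sum_jc_j\,\partial_jJ=c_1g+\mathcal Dg$. By Lemma B.1,
$$\sigma^2G_n(\widehat M_\phi^{\,g},F)\to-(2\mathcal Dg+2ag+g^2)\quad\text{uniformly on }\mathcal K. \tag{C1}$$

The gain is invariant under changes of location and scale, and $g=0$ has gain zero. So it suffices to find, for each $\lambda\in(0,\Lambda)$, a smooth $g$ with
$$-(2\mathcal Dg+2ag+g^2)\ge\lambda\sigma^2\quad\text{on }\mathcal K .$$
A cutoff then gives $g$ compact support. Suppose that no such $g$ exists. We shall deduce that $\Lambda\le\lambda$.

*Step 2: a least favorable prior.* Apply (A1) with $\nu$ ranging over the probability measures on $\mathcal K$. There is a $\nu$ such that, for all $g$,
$$-\int(2\mathcal Dg+2ag+g^2)\,d\nu\le\lambda\int\sigma^2d\nu .$$
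Optimize over multiples of $g$ and use the Riesz representation theorem. This gives $e\in L^2(\nu)$ such that
$$-\int\mathcal Dg\,d\nu=\int(a+e)g\,d\nu\ \text{ for all }g,\qquad \int e^2d\nu\le\lambda\int\sigma^2d\nu. \tag{C2}$$
We next extract a curve from $\nu$. The idea is that of the decomposition of vector fields into curves by Smirnov [1994], but we argue directly.

*Step 3: smoothing.* Fix $\varepsilon>0$ and $m$. Put $Y=(y_2,\dots,y_m)$ and $v=(v_2,\dots,v_m)$. Let $\rho=\rho_0^2$ be a probability density, with $\rho_0$ smooth and supported in the ball of radius $1/m$ in $\mathbb R^{m-1}$. For a function $\omega$ on $\mathcal K$ define
$$p(y)=\int\rho(y-Y)\,d\nu,\qquad \bar\omega(y)=\frac1{p(y)}\int\omega\,\rho(y-Y)\,d\nu\quad\text{on }\Omega=\{p>0\}.$$
Taking $g=\rho(y-\cdot)$ in (C2) gives $\operatorname{div}(p\bar v)=p(\bar a+\bar e)$. Hence the operator
$$\mathcal Ah=2\bar v\cdot\nabla h+(\operatorname{div}\bar v-\bar a)h$$
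satisfies $\mathcal A\sqrt p=\bar e\sqrt p$. By Jensen's inequality, $\int\bar e^{\,2}p\le\lambda\int\overline{\sigma^2}\,p$.

Let $h=\zeta(p/\kappa)\sqrt p$, where $\zeta$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. Then $h\in C_c^\infty(\Omega)$ and
$$|\mathcal Ah-\zeta(p/\kappa)\,\bar e\sqrt p|\le C\,\frac{|\nabla p|}{\sqrt p}\,1(\kappa\le p\le2\kappa).$$
Since $\int|\nabla p|^2/p\le4\int|\nabla\rho_0|^2$, the right side tends to zero in $L^2$ as $\kappa\to0$. So for small $\kappa$,
$$\int(\mathcal Ah)^2<(\lambda+\varepsilon)\int\overline{\sigma^2}\,h^2. \tag{C3}$$

*Step 4: one flow line.* Multiply $\bar v$ by a cutoff in $C_c^\infty(\Omega)$ that equals 1 near $\operatorname{supp}h$, and let $\Theta_r$ be the flow of the product. Choose $R$, independent of $m$, with $4\pi^2/R^2\le\varepsilon\min_{\mathcal K}\sigma^2$. For $0\le r\le R$ put
$$z_y(r)=\sin(\pi r/R)\,h(\Theta_ry)\,\{\det\nabla\Theta_r(y)\}^{1/2}.$$
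Use Liouville's formula and change variables from $y$ to $\Theta_ry$. The sine-cosine cross term integrates to zero, and we obtain
$$\iint(2z_y'-\bar az_y)^2\,dr\,dy=\frac R2\int\Big\{(\mathcal Ah)^2+\frac{4\pi^2}{R^2}h^2\Big\},\qquad \iint\overline{\sigma^2}\,z_y^2\,dr\,dy=\frac R2\int\overline{\sigma^2}\,h^2 .$$
On the left, $\bar a$ and $\overline{\sigma^2}$ are evaluated at $\Theta_ry$.

By (C3) there are a point $y$ and a component interval of $\{z_y\ne0\}$ on which
$$\int(2z_y'-\bar az_y)^2dr<(\lambda+2\varepsilon)\int\overline{\sigma^2}\,z_y^2\,dr. \tag{C4}$$
Shift this interval to $[0,R_m]$, and call the function $z_m$ and the flow line $y^m$. Then $(y^m)'=\bar v(y^m)$. By (C4), $\|z_m'\|_2\le C\|z_m\|_2$ with $C$ independent of $m$. Poincaré's inequality then gives $c\le R_m\le R$.

*Step 5: the limit.* For each $r$ choose $K_r^m\in\mathcal K$ with $|Y(K_r^m)-y^m(r)|\le1/m$. The coordinates $y_j$ separate the points of the compact set $\mathcal K$. Hence, for each continuous $\omega$,
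$$\bar\omega(y^m(r))-\omega(K_r^m)\to0\quad\text{uniformly in }r\text{ as }m\to\infty .$$
Each coordinate $y_j^m$ is Lipschitz with constant $\max_{\mathcal K}|v_j|$. So along a diagonal subsequence $R_m\to R_\infty>0$, and the curves $K^m$, rescaled to $[0,R_\infty]$, converge uniformly to a continuous curve $K_r$ in $\mathcal K$. This curve satisfies $\frac d{dr}y_j(K_r)=v_j(K_r)$ for all $j\ge2$. For large $m$, the rescaled $z_m$ is a function $z\in H_0^1(0,R_\infty)$ with
$$\int\{2z'-a(K_r)z\}^2dr<(\lambda+3\varepsilon)\int\sigma^2(K_r)z^2dr. \tag{C5}$$

It remains to restore location and scale. Solve
$$(\log S)'=c_1(K_r),\qquad L_0'=S\,c_0(K_r),\qquad dt=dr/S,$$
and let $F_t$ have mean $L_0$, scale $S$ and shape $K_r$. Then
$$\frac d{dt}L_j(F_t)=S^2c_j(K_r)=\langle\psi_{P_j,F_t},\psi_t\rangle\quad\text{for all }j\ge0 .$$
By Lemma B.3 this is an efficient path in $\mathcal F$. With $w=z/\sqrt S$, the two integrals in (2) equal those in (C5). Thus $\Lambda\le\lambda+3\varepsilon$ for every $\varepsilon>0$, a contradiction. ∎

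**Proof of Theorem 3.1(ii).** We use an argument of van Trees type (see Gill and Levit [1995]). Suppose that $G_n(\delta,\cdot)\ge d>0$ on $\mathcal F$, and fix an efficient path in $\mathcal F$. Put $U=n(\delta-\widehat M_\phi)$. Since $\delta$ has smaller MSE than $\widehat M_\phi$, $E_tU^2$ is bounded along the path.

The sample density $p_t$ with respect to $F_0^n$ satisfies $\dot p_t=p_t\sum_i\psi_t(X_i)$. By Fubini's theorem, $h(t)=E_tU$ is absolutely continuous with $\dot h=E_t\{U\sum_i\psi_t(X_i)\}$. Write
$$n(\widehat M_\phi-M_\phi)=\sum_i\psi_t(X_i)+b_n+W .$$
Then $EW=0$, and $EW^2\le C\sigma^2$ on $\mathcal F$ by Lemma B.1 and scaling. Expanding the MSE of $\delta$ gives
$$d\sigma^2\le-(h^2+2\dot h+2b_nh)-\operatorname{Var}U-2E(UW). \tag{C6}$$
The last two terms sum to at most $EW^2$. Multiply by $w^2$, integrate by parts and complete the square in $hw$:
$$d\int\sigma^2w^2\le\int(2\dot w-b_nw)^2+C\int\sigma^2w^2 .$$
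Let $n\to\infty$ and take the infimum over paths and $w$. ∎

**Proof of Theorem 3.3.** The first inequality follows from Theorem 3.1(i). For the last we remove the term $E(UW)$ from (C6), using second derivatives of the likelihood as in Bhattacharyya [1946].

Fix an interior path, a function $w$ and $\varepsilon>0$. Let $f_{t,\alpha}$ be the density proportional to $\exp\Phi_{t-T}(\log f_T+\sum_{j=1}^m\alpha_jx^j)$. Let $\partial_j=\partial/\partial\alpha_j$ and $s_j=\partial_j\log f_{t,\alpha}$.

The support is compact and $\phi'$ is uniformly continuous. So $nR_\phi=\frac n2\int\phi'(F)\Delta^2dx+o(1)$ in $L^2$, uniformly in $(t,\alpha)$. The diagonal terms of this quadratic expression have variance $O(1/n)$. Hence, in $L^2$,
$$W=\frac1n\sum_{i\ne l}\Gamma(X_i,X_l)+o(1),$$
where
$$\Gamma(x,y)=-\frac12\int\phi'(F(z))\{1(x\le z)-F(z)\}\{1(y\le z)-F(z)\}\,dz .$$
This kernel is centered in each variable.

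The derivative of $\Phi_{t-T}$ is an invertible operator on $C(I)$ that fixes constants. Thus at $\alpha=0$ the scores $s_1,s_2,\dots$ span a dense subspace of the centered functions in $L^2(F_t)$. Use continuity and a finite cover of $[0,T]$. There are $m$, $\alpha_0>0$ and piecewise constant functions $A_{jk}(t)$ such that, for all $t$ and $|\alpha|\le\alpha_0$, we have $F_{t,\alpha}\in\mathcal F$ and
$$\Big\|\Gamma-\sum_{j,k\le m}A_{jk}(t)\,s_j\otimes s_k\Big\|_{L^2(F_{t,\alpha}\otimes F_{t,\alpha})}\le\varepsilon .$$

For the sample density $p$,
$$\frac{\partial_j\partial_kp}{p}=\sum_{i\ne l}s_j(X_i)s_k(X_l)+\sum_i\frac{\partial_j\partial_kf}{f}(X_i).$$
The last sum is centered and is $O(\sqrt n)$ in $L^2$. Therefore
$$W=\frac1n\sum_{j,k}A_{jk}\frac{\partial_j\partial_kp}{p}+W_0,$$
where $EW_0=0$ and $EW_0^2\le3\varepsilon^2$ for large $n$.

The function $h(t,\alpha)=E_{t,\alpha}U$ is smooth, because the likelihood ratios are smooth with bounded derivatives. So (C6) becomes
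$$d\sigma^2\le-(h^2+2\dot h+2b_nh)-\frac2n\sum_{j,k}A_{jk}\,\partial_j\partial_kh+3\varepsilon^2 .$$
Let $\rho(\alpha)$ be a probability density that is the fourth power of a smooth function supported in $|\alpha|<\alpha_0$. Then $|\partial_j\partial_k\rho|\le C\sqrt\rho$. Multiply by $w^2\rho$, integrate by parts in $t$ and $\alpha$, and complete the square in $hw\sqrt\rho$. This gives
$$d\iint\sigma^2w^2\rho\le\iint\Big\{(2\dot w-b_nw)\sqrt\rho-\frac wn\sum_{j,k}A_{jk}\frac{\partial_j\partial_k\rho}{\sqrt\rho}\Big\}^2+3\varepsilon^2\int w^2 .$$
Let $n\to\infty$, then $\alpha_0\to0$, and then $\varepsilon\to0$. It follows that $\limsup_nD_n$ is at most the quotient in (2) for the given path and $w$. ∎

**Proof of Theorem 4.1.** Lemma B.5 gives $\Lambda(\mathcal L)<\infty$. By Theorem 3.3 and Lemma B.2, it suffices to approximate any efficient path $(F_t)$ in $\mathcal L$ by interior paths, uniformly in $W_2$.

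Convolve $f_T$ with a narrow normal density, multiply by $e^{-\varepsilon x^2}$, truncate and normalize. This gives densities $f_T^j$ on compact intervals, with smooth logarithms and $(\log f_T^j)''<0$, such that $\int(1+|x|)|f_T^j-f_T|\,dx\to0$. Run the flow of Lemma B.4 backward from $f_T^j$ for time $T$. Small polynomial perturbations of $\log f_T^j$ are still concave, so the resulting path $(f_t^j)$ is interior to $\mathcal L$.

Put $e_j(t)=\int(1+|x|)|f_t^j-f_t|\,dx$, which is continuous in $t$. By (A2) and compactness of the path, there is $e_0\in(0,1/3)$ such that $f_t,f_t^j\le Ce^{-c|x|}$ whenever $e_j(t)\le e_0$. In that case, cutting the integral at $|x|=C\log(1/e_j)$ gives
$$\int(1+|x|)^2|f_t^j-f_t|\,dx\le Ce_j\log(1/e_j).$$
We also have $|\psi_t(x)|\le C(1+|x|)$, and (B2) gives $\|\psi_t^j-\psi_t\|_\infty\le Ce_j$. Both paths solve $\dot f=\psi f$. So, as long as $e_j\le e_0$ on $[t,T]$,
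$$e_j(t)\le e_j(T)+C\int_t^Te_j\log(1/e_j)\,d\tau .$$
By Osgood's lemma, $\sup_te_j(t)\to0$. The common exponential bound turns this into uniform convergence in $W_2$. ∎

**Proof of Theorem 4.2.** Put $\epsilon(u)=u\phi'(u)/\phi(u)$. For $F\in\mathcal L$ we have $b\le0$ and
$$|b|=\frac12\int_0^1\epsilon\,\phi\,(1-u)q\,du,\qquad -\psi_F(x)\le\int_{F(x)}^1\phi\,(1-u)q\,du. \tag{C7}$$
The second relation is an equality when $F(x)=0$. Along a path put $B(t)=\int_0^tb(F_\tau)\,d\tau$.

(i) By Theorem 4.1 we must show that $\Lambda(\mathcal L)=0$. Let $N\ge8$, and run the flow backward from the density $f_0\propto e^{Nx}$ on $[0,1]$. For $t\le0$ the density $f_t$ is log-concave, $B(t)\ge0$, and
$$(\log f_t)'(x)=N-\int_t^0\phi(F_\tau(x))\,d\tau. \tag{C8}$$

The function $\epsilon$ is nondecreasing, and $(1-u)q$ is nonincreasing by (A3). Also $\int\epsilon\phi=\phi(1)-1\le2$. Chebyshev's association inequality for the measure $\phi\,du$ therefore gives $|b(F_t)|\le-\psi_t(0)$. Hence $e^{B(t)}\le f_t(0)/f_0(0)$. By (C8), $f_t(0)\le1+\phi(1)|t|$. It follows that
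$$\int_{-\infty}^0e^{-B(t)}\,dt=\infty. \tag{C9}$$

Put $t_1=-N/(2\phi(1))$. On $[t_1,0]$ the slope (C8) is at least $N/2$, so $E_t(1-X)\le2/N$. On this interval, therefore, $|b|\le C/N$, $B\le C$ and $M_\phi(F_t)\ge3/4$, with $C$ independent of $N$.

For $t\le0$ we have $F_t\ge F_0$. So as $t\to-\infty$, the slope (C8) tends to $-\infty$ uniformly on every interval $[x_0,1]$ with $x_0>0$. Thus $F_t$ concentrates at 0, and $M_\phi(F_{t_2})\le1/4$ for some $t_2<t_1$.

Take $w=e^{B/2}\zeta$ on an interval $[t_3,0]$. Here $\zeta$ rises from 0 to 1 on $[t_3,t_2]$ with $\dot\zeta\propto e^{-B}$, equals 1 on $[t_2,t_1]$, and falls linearly to 0 on $[t_1,0]$. The numerator in (2) is
$$4\int e^B\dot\zeta^2\,dt\le4\Big(\int_{t_3}^{t_2}e^{-B}dt\Big)^{-1}+\frac CN .$$
Since $\frac d{dt}M_\phi(F_t)=\sigma^2(F_t)$, the denominator is at least $\int_{t_2}^{t_1}\sigma^2dt\ge1/2$. Let $t_3\to-\infty$, using (C9), and then let $N\to\infty$. This gives $\Lambda(\mathcal L)=0$.

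(ii) Put $m_1=\int u\phi$. Integration by parts gives
$$\vartheta:=\frac{\int\epsilon\phi(1-u)\,du}{2\int\phi(1-u)\,du}=\frac{m_1-1/2}{1-m_1}>1 .$$
Take any efficient path in $\mathcal L$, with upper semicontinuous densities. Let $x_t$ be a mode of $f_t$ and put $N_t=f_t(x_t)$. The function $q(u)\,1(u>F_t(x_t))$ is nondecreasing. Apply the association inequality to it and to $\epsilon$, with weight $\phi(u)(1-u)$. By (C7) this gives
$$\psi_t(x_t)\ge-|b(F_t)|/\vartheta .$$

By (A2) the modes stay in a bounded set, so $\log N_t$ is continuous. Since $N_{t'}\ge f_{t'}(x_t)$ for all $t'$, its lower right derivative at $t$ is at least $\psi_t(x_t)$. Hence
$$\log(N_\tau/N_t)\le\vartheta^{-1}\int_\tau^t|b|\qquad(\tau<t).$$
By (A2), Lemma B.2 and scaling, $\sigma\sup f$ and $|b|/\sigma$ are bounded above and away from zero on $\mathcal L$. So there are constants $K,\kappa>0$, depending only on $\phi$, such that
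$$\frac{\sigma(F_t)}{\sigma(F_\tau)}\,e^{B(t)-B(\tau)}\le K\exp\Big(-\kappa\int_\tau^t\sigma\Big).$$

Given $w\in H_0^1(0,T)$, put $h=2\dot w-bw$, so that
$$w(t)=\frac12\int_0^te^{\{B(t)-B(\tau)\}/2}\,h(\tau)\,d\tau .$$
Change to the variable $r=\int_0^t\sigma$, and set $z=\sigma^{1/2}w$ and $\tilde h=\sigma^{-1/2}h$. Then
$$|z(r)|\le\frac{\sqrt K}2\int_0^re^{-\kappa(r-r')/2}\,|\tilde h(r')|\,dr'.$$
By Young's inequality,
$$\int\sigma^2w^2dt=\int z^2dr\le\frac K{\kappa^2}\int\tilde h^2dr=\frac K{\kappa^2}\int h^2dt .$$
Thus $\Lambda(\mathcal L)\ge\kappa^2/K>0$, and Theorems 3.1(i) and 4.1 apply. ∎

**Proof of Theorem 4.4.** Let $F\in\mathcal L$ and put $q_0=q(1-4/\beta)$. Concavity of $1/q$ gives
$$q(u)\le q_0\Big\{\frac1u+\frac4{\beta(1-u)}\Big\}\ \text{ on }(0,1),\qquad q(u)\ge\frac{q_0}2\ \text{ on }[1-8/\beta,\,1-4/\beta].$$
Insert these bounds in
$$|b|=\frac\beta2\int\phi\,u(1-u)\,q\,du,\qquad K:=\int kq\,du\le|b|,$$
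$$\sigma^2=\iint(u\wedge v-uv)\,\phi(u)q(u)\,\phi(v)q(v)\,du\,dv\le\Big(\int\phi\sqrt{u(1-u)}\,q\,du\Big)^2 .$$
For the lower bounds, restrict the integrals to $[1-7/\beta,1-5/\beta]$. With absolute constants we obtain
$$|b|\asymp K\asymp q_0,\qquad\sigma^2\asymp q_0^2/\beta. \tag{C10}$$

The path of Lemma B.5 can be taken arbitrarily long, and $b$ and $\sigma$ are constant along it. With $w=\sin(\pi t/T)$ and $T\to\infty$ we get $\Lambda(\mathcal L)\le b^2/\sigma^2\le C\beta$. With Theorem 4.1 this proves the upper bound.

Next, $\delta_n=\widehat M_\phi+n^{-1}M_\eta(\hat F_n)$ with $\eta=-k'/3$, and $M_\eta(F)=K/3$. As in (C1), Lemma B.1 and (B1) give
$$\sigma^2G_n(\delta_n,F)\to\frac23|b|K-\frac23\int k\,d(Vq)-\frac{K^2}9,$$
uniformly over standardized $F\in\mathcal L$.

Write $Vq$ as the product of $V/(1-u)\ge0$ and the nonincreasing function $(1-u)q$. This gives $d(Vq)\le\{V'+V/(1-u)\}\,q\,du$. On the support of $k$ we have $u(1-u)\ge3/\beta$, and so
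$$V'(u)+\frac{V(u)}{1-u}=\frac1{1-u}\int_u^1\phi(v)(1-v)q(v)\,dv\le\frac{2|b|}{\beta u(1-u)}\le\frac23|b| .$$
The limit above is therefore at least $(\frac23-\frac49-\frac19)|b|K=|b|K/9$. By (C10) this is at least $c\beta\sigma^2$. ∎

**Proof of Theorem 5.1.** The moment bound and the Arzelà–Ascoli theorem give the compactness and equicontinuity in Assumption 2. Also $\sigma>0$, because $\phi q>0$ on some interval. So Corollary 3.2 applies.

(i) The function $V_*$ of Lemma B.5 is bounded away from zero on $(u_1,u_2)$ and satisfies $V_*''=-\phi/V_*$. Thus $V_*''$ is bounded there. If $s>2$ and $\phi\in C^{s-2}$, repeated use of the equation gives $V_*\in C^s$. In both cases $\log q_*\in C^s$, and $F_*$ has all moments. Hence its translates lie in $\mathcal F_{s,L}$ for large $L$.

(ii) Suppose that the model contains an efficient path. From $\partial_tF_t(x)=-V_t(F_t(x))$ we get $\partial_tQ_t=V_tq_t$ on $(u_1,u_2)$. There $V_t''=-\phi q_t$. Integrate in $t$ and differentiate twice in $u$. Almost everywhere,
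$$\phi\int_0^Tq_t^2\,dt=\int_0^T(2V_t'q_t'+V_tq_t'')\,dt-(q_T'-q_0'). \tag{C11}$$
The factor $\int q_t^2\,dt$ lies in $C^s$ and is bounded away from zero.

Suppose that $\phi\in C^r$ for some $r\in[0,s-2)$. This is true for $r=0$. Then the $V_t'$ are bounded in $C^{r+1}$, so the right side of (C11) lies in $C^{r'}$ with $r'=\min(r+1,s-2)$. Thus $\phi$ agrees almost everywhere with a function in $C^{r'}$. Being monotone, it agrees everywhere on $(u_1,u_2)$. After finitely many steps $\phi\in C^{s-2}$, a contradiction. ∎
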